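# Two-time-scale variance reduction for Lévy processes: a counterexample and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawai (2008) states that a two-time-scale stochastic approximation algorithm, which tunes control variates and importance sampling together, converges almost surely to a unique optimum. We show that this is false under the published hypotheses, already for a call payoff on a variance gamma process. We then give a short proof of the entire published conclusion when the variance, minimized over the control variates parameter, is convex with a unique minimizer. The proof applies one elementary lemma three times, and its only limit theorem is the convergence of nonnegative supermartingales. Without convexity of that function, we prove that the variance converges along the iterates and that every limit point is optimal in each parameter separately. Both results use the original step-size conditions. They assume convex projection sets, truncation sets that exhaust the space, and moment bounds that are automatic in the interior of the parameter domain.

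*Keywords:* control variates, Esscher transform, importance sampling, stochastic approximation, supermartingale.

*Mathematics Subject Classification:* 65C05, 62L20, 60G51.

## 1 Introduction

Expectations in Lévy process models are often computed by simulation, and the cost of the simulation depends on how well its variance reduction parameters are chosen. Kawai [11] combines a linear control variate with coefficient $\theta$ and an Esscher transform with parameter $\lambda$. Both are learned from the same samples, $\theta$ on a fast time scale and $\lambda$ on a slow one. Let $h(\lambda)$ be the best coefficient for a given $\lambda$, and let $V_4(\lambda)$ be the resulting variance. The main theorem [11, Theorem 3.1] asserts that the fast iterates are truncated finitely often, and that $(\theta_n,\lambda_n)\to(h(\lambda^\dagger),\lambda^\dagger)$ almost surely, where $\lambda^\dagger$ minimizes $V_4$.

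Our aim is a simpler proof of that theorem. **As stated, however, the theorem is false, so it cannot be proved at full strength.** The published argument asserts that $V_4$ is strictly convex, and this can fail. We prove the following, under the standing conditions (A1)–(A3) of Section 3 on moments, projection sets and step sizes.

1. The truncations always stop, and $\theta_n-h(\lambda_n)\to0$ (Proposition 3.3).
2. If $V_4$ is convex with a unique minimizer, the entire published conclusion holds (Theorem 3.2). This covers every case in which the strict convexity asserted in [11] is true.
3. Without convexity, $V_4(\lambda_n)$ converges and every limit point is optimal in each parameter separately. If there is only one such pair, the published conclusion holds again (Theorem 4.1).
4. Some extra hypothesis is necessary. With the step sizes used in [11], the algorithm can miss a unique minimizer with positive probability (Proposition 5.1).

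The proof in [11] treats two single-time-scale algorithms, using the truncation results of Chen and Zhu [3] and Delyon [5] (see also Lelong [12]). It joins them by the theorem of Borkar [1], which rests on the ODE method and assumes bounded iterates. The closest simplifications we know are the Lyapunov proofs of Doan [6] and Vidyasagar [17]. The latter obtains both boundedness and convergence from the lemma of Robbins and Siegmund [13], as we do. Those works concern unprojected recursions with globally Lipschitz mean fields, under strong monotonicity or exponential stability. Here both recursions are projected, the slow mean field is quadratic in $\theta$, and it need not vanish at the optimum. Singh, Borkar and Moulines [16] treat projections by the ODE method and the Skorokhod map, for polyhedral constraints, bounded noise and bounded fast iterates.

Our proof of Theorem 3.2 needs no differential equation, no theorem on truncated or two-time-scale algorithms, and no derivative of $h$ or $V_4$. It uses the squared distance to a ball as a Lyapunov function. Outside the ball the drift exceeds a positive constant, so the interaction between the two time scales only has to tend to zero and never has to be summed. Functions that vanish on a ball were used by Bottou [2] to confine stochastic gradient iterates. We use a large ball for the same purpose, and then small balls for convergence.

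For Theorem 4.1 we borrow the Moreau envelope argument of Davis and Drusvyatskiy [4], which Hong *et al.* [10] used to obtain mean-square bounds on two time scales. We add a choice of time-dependent weights for which the step-size ratio need only tend to zero.

Section 2 contains the two probabilistic lemmas. Section 3 describes the algorithm and states the corrected theorem, and Section 4 removes convexity. Section 5 gives the counterexample, and Section 6 closes with remarks. All proofs are in Appendix A.

## 2 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $t_+:=\max(t,0)$. The nearest-point projection onto a closed convex set $H$ is $\Pi_H$. It satisfies $\|\Pi_H[x]-z\|\le\|x-z\|$ for $z\in H$.

Given a filtration $(\mathcal G_n)$, put $\mathbb E_n:=\mathbb E[\,\cdot\mid\mathcal G_n]$. *The threshold in "for large $n$" and the bounds implicit in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.*

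The first lemma is a form of the Robbins–Siegmund lemma [13]. We include its short proof.

**Lemma 2.1.** *Let $U_n$ and $Z_n$ be nonnegative, adapted and integrable. Suppose that for almost every sample path there is a summable sequence $\beta_n\ge0$ such that, for large $n$,*
$$\mathbb E_nU_{n+1}\le U_n-Z_n+\beta_n(1+U_n).$$
*Then, almost surely, $U_n$ has a finite limit and $\sum_nZ_n<\infty$.*

In the second lemma, $y_n$ plays the role of an iterate before projection, and $x_n$ that of the same iterate after projection.

**Lemma 2.2.** *Let $x_n$ and $y_n$ be adapted square-integrable random vectors with $y_{n+1}=x_n-\gamma_ng_n$, where the constants $\gamma_n>0$ satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Let $r,c>0$ be constants. Suppose that almost surely, for large $n$,*

*(a) $\|x_n\|\le\|y_n\|$;*

*(b) $\mathbb E_n\|g_n\|^2=O(1+\|x_n\|^2)$;*

*(c) $\langle x_n,\mathbb E_ng_n\rangle\ge c$ whenever $\|x_n\|>r$.*

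*Then $\limsup_n\|x_n\|\le\limsup_n\|y_n\|\le r$ almost surely.*

## 3 Main framework

### 3.1 Variance of the combined estimator

We keep the notation of [11]. Let $X$ be a pure-jump Lévy process in $\mathbb R^d$ on $[0,T]$, with Lévy measure $\nu$. Suppose that $\mathbb E\|X_T\|^6<\infty$ and that $X_T$ has a positive definite covariance matrix. Let $F=F(X)\in L^4$ be the payoff, and put $C:=\mathbb EF$ and $\xi:=X_T-\mathbb EX_T$. Define
$$\varphi(\lambda):=\ln\mathbb Ee^{\langle\lambda,X_T\rangle},\qquad m(\lambda):=\mathbb E\big[e^{-2\langle\lambda,X_T\rangle}(1+F^4+\|X_T\|^4)(1+\|X_T\|^2)\big].$$

Let $\Lambda_4$ be the convex set on which $\varphi$ and $m$ are finite. This is the set $\Lambda_4$ of [11]. Indeed, for $f(x)=e^{\langle u,x\rangle}(1\vee\|x\|)^k$ with $k\ge0$, the moment $\mathbb Ef(X_T)$ is finite exactly when $\int_{\|x\|>1}f\,d\nu$ is finite [15, Theorem 25.3]. We write $\nabla\varphi(\lambda)$ for the tilted mean $\mathbb E[X_Te^{\langle\lambda,X_T\rangle-\varphi(\lambda)}]$.

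**(A1)** The set $H\subseteq\Lambda_4$ is nonempty, compact and convex, and $\nabla\varphi$ and $m$ are defined and bounded on $H$.

With the likelihood ratio $W_\lambda:=e^{-\langle\lambda,X_T\rangle+\varphi(\lambda)}$, the combined estimator has variance
$$V_3(\theta,\lambda):=\mathbb E\big[W_\lambda(F-\langle\theta,\xi\rangle)^2\big]-C^2\ge0.$$
Its sampled gradients in $\lambda$ and in $\theta$ are
$$G_1(\theta,\lambda,X):=W_\lambda(F-\langle\theta,\xi\rangle)^2(\nabla\varphi(\lambda)-X_T),$$
$$G_2(\theta,\lambda,X):=-2W_\lambda(F-\langle\theta,\xi\rangle)\,\xi.$$
The matrix $A(\lambda):=\mathbb E[W_\lambda\xi\xi']$ is positive definite because $W_\lambda>0$. Set
$$h(\lambda):=A(\lambda)^{-1}\mathbb E[W_\lambda F\xi],\qquad V_4(\lambda):=V_3(h(\lambda),\lambda).$$
The convergence proofs use the model only through the next lemma. The convexity in $\lambda$ is well known; see, for example, [14].

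**Lemma 3.1.** *Under (A1), each function $V_3(\theta,\cdot)$ is convex on $H$, and $h$ and $V_4$ are Lipschitz on $H$ with a common constant $L>0$. There are constants $0<a\le K$ such that, for $\theta,z\in\mathbb R^d$, $\lambda,\mu\in H$ and $G_i=G_i(\theta,\lambda,X)$,*
$$\mathbb E\|G_1\|^2\le K(1+\|\theta\|^4),\qquad \mathbb E\|G_2\|^2\le K(1+\|\theta\|^2),\tag{3.1}$$
$$a\|\theta-h(\lambda)\|^2\le V_3(\theta,\lambda)-V_4(\lambda)\le K\|\theta-h(\lambda)\|^2,\tag{3.2}$$
$$\langle\lambda-\mu,\mathbb EG_1\rangle\ge V_3(\theta,\lambda)-V_4(\mu)-K\|\theta-h(\mu)\|^2,\tag{3.3}$$
$$\langle\theta-z,\mathbb EG_2\rangle\ge a\|\theta-z\|^2-K\|z-h(\lambda)\|^2.\tag{3.4}$$

### 3.2 Convergence of the parameter search

We make two assumptions on the algorithm.

**(A2)** The sets $H_0\subseteq H_1\subseteq\cdots$ are nonempty, compact and convex, and every bounded subset of $\mathbb R^d$ lies in one of them.

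**(A3)** The step sizes are positive constants with $\sum\varepsilon_n=\infty$, $\sum\delta_n^2<\infty$ and $\varepsilon_n/\delta_n\to0$. Consequently $\sum\delta_n=\infty$ and $\sum\varepsilon_n^2<\infty$.

Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$, and let $\mathcal G_n$ be generated by the first $n$ of them. Fix $\theta_0\in\mathbb R^d$ and $\lambda_0\in H$, and write $G_{i,n}:=G_i(\theta_n,\lambda_n,X^{(n+1)})$. The algorithm of [11] is
$$\lambda_{n+1}=\Pi_H[\lambda_n-\varepsilon_nG_{1,n}],\tag{3.5}$$
$$\theta_{n+1}=\Pi_{H_{\sigma(n)}}[\tilde\theta_{n+1}],\qquad\tilde\theta_{n+1}:=\theta_n-\delta_nG_{2,n}.\tag{3.6}$$
Here $\tilde\theta_0:=\theta_0$, and the truncation counter is given by $\sigma(0)=0$ and $\sigma(n+1)=\sigma(n)+\mathbb 1(\tilde\theta_{n+1}\notin H_{\sigma(n)})$. Since $\sigma(n)\le n$, each $\theta_n$ is a bounded random vector, so each $G_{i,n}$ is square integrable by (3.1).

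The corrected form of [11, Theorem 3.1] reads as follows.

**Theorem 3.2.** *Assume (A1)–(A3). Suppose that $V_4$ is convex on $H$ and has a unique minimizer $\lambda^\dagger$ there. Then, almost surely,*
$$(\theta_n,\lambda_n)\to(h(\lambda^\dagger),\lambda^\dagger)\qquad\text{and}\qquad\lim_n\sigma(n)<\infty.\tag{3.7}$$

Two of the three steps of the proof need no hypothesis on $V_4$, so we state them separately.

**Proposition 3.3.** *Under (A1)–(A3), almost surely,*

*(i) the sequence $(\theta_n)$ is bounded and $\lim_n\sigma(n)<\infty$;*

*(ii) $e_n:=\theta_n-h(\lambda_n)\to0$.*

**Remark 3.4.** Conditions (A1) and (A2) make explicit three things that [11] uses without listing them.

- Convexity of the sets makes the nearest-point projections well defined.
- Exhaustion ensures that the truncations do not exclude $h(\lambda^\dagger)$.
- Moment bounds uniform over $H$ are used in the last display of the proof of [11, Proposition 3.2 (ii)].

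The bounds in (A1) are automatic if $H$ lies in the interior of $\Lambda_4$, where $\varphi$ is smooth and the convex function $m$ is continuous. They also hold on any polytope $H\subseteq\Lambda_4$ on which $G_1$ is defined. In that case the convex functions $m$ and $\mathbb E[\|X_T\|e^{\langle\lambda,X_T\rangle}]$ are bounded by their values at the vertices, and $\varphi(\lambda)\ge\langle\lambda,\mathbb EX_T\rangle$. For other sets touching the boundary of $\Lambda_4$, the bounds are an assumption. $\square$

## 4 Parameter search without convexity

The function $V_3$ is convex in each variable separately. The natural targets for such a function are its *partial optima* [7], the pairs that cannot be improved by changing one variable alone. Here these are the pairs $(h(\lambda),\lambda)$ with $\lambda$ in
$$S:=\{\lambda\in H:\ V_3(h(\lambda),\lambda)\le V_3(h(\lambda),\mu)\text{ for all }\mu\in H\}.$$
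Since $V_3(h(\lambda),\mu)\ge V_4(\mu)$, the set $S$ contains every minimizer of $V_4$ on $H$.

**Theorem 4.1.** *Assume (A1)–(A3). Almost surely, $V_3(\theta_n,\lambda_n)$ and $V_4(\lambda_n)$ converge to the same limit, and every limit point of $(\theta_n,\lambda_n)$ has the form $(h(\lambda),\lambda)$ with $\lambda\in S$. In particular, if $S$ is a single point, that point is the unique minimizer $\lambda^\dagger$ and (3.7) holds.*

The proof of Theorem 3.2 does not use this result.

## 5 Counterexample: a call payoff on a variance gamma process

Let $d=T=1$, and let $X$ be the difference of two independent gamma processes with unit parameters. Then $\nu(dx)=|x|^{-1}e^{-|x|}dx$, the variable $X_1$ has density $e^{-|x|}/2$, and $e^{\varphi(\lambda)}=(1-\lambda^2)^{-1}$ on its domain $(-1,1)$.

Take $F=(X_1)_+$. All polynomial moments are finite, $\operatorname{Cov}(F,X_1)=1$ and $\Lambda_4=(-1/2,1/2)$, so the standing hypotheses of [11] hold. Integrating over the two half-lines gives
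$$V_3(\theta,\lambda)=\frac1{1-\lambda^2}\left[\frac{(1-\theta)^2}{(1+\lambda)^3}+\frac{\theta^2}{(1-\lambda)^3}\right]-\frac14,$$
and therefore
$$h(\lambda)=\frac{(1-\lambda)^3}{2(1+3\lambda^2)},\qquad V_4(\lambda)=\frac1{2(1-\lambda^2)(1+3\lambda^2)}-\frac14.\tag{5.1}$$

The product $(1-s)(1+3s)$ increases on $[0,1/3]$. Hence $V_4$ is strictly *decreasing* in $|\lambda|$ on $\Lambda_4$. On $H=[-1/4,1/4]$ it has two minimizers, which contradicts the uniqueness claimed in [11]. Assuming uniqueness does not repair the theorem.

**Proposition 5.1.** *In this model let $H=[-1/3,1/4]$, $H_k=[-k-1,k+1]$ and $\theta_0=\lambda_0=0$. Use the step sizes of [11, Section 5],*
$$\delta_n=\alpha_\delta(n+1)^{-7/11},\qquad\varepsilon_n=\alpha_\varepsilon(n+1)^{-10/11},$$
*with any $\alpha_\delta,\alpha_\varepsilon>0$. Then (A1)–(A3) hold and $\lambda^\dagger=-1/3$ is the unique minimizer of $V_4$ on $H$, but*
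$$\mathbb P(\lambda_n>1/8\text{ for all large }n)>0.$$

**Remark 5.2.** The error in [11] is in the proof of Proposition 3.2 (ii), where the mixed derivative is dropped from the Hessian of $V_4$. In dimension one the correct formula, evaluated at $\theta=h(\lambda)$, is
$$V_4''=\partial_{\lambda\lambda}V_3-\frac{(\partial_{\theta\lambda}V_3)^2}{\partial_{\theta\theta}V_3}.$$
In our example this gives $V_4''(0)=7-6^2/4=-2$. $\square$

## 6 Concluding remarks

Under (A1)–(A3), the algorithm of [11] is stable and approaches the set of partial optima. Global optimality needs a further property of the model, such as the one in Theorem 3.2 or in the last assertion of Theorem 4.1. We have not checked these properties for the credit derivatives examples of [11]. The identification of the limiting variance as $V_4(\lambda^\dagger)$ in [11, Section 4] relies on (3.7) and is subject to the same caution.

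The loss of convexity comes from restricting the sampling law to an exponential family. The variance is jointly convex in the control variates coefficient and the sampling density. He and Owen [8] use this for mixtures, and Henderson and Pasupathy [9] use it for a nonparametric family. Esscher densities do not form a convex set, so that argument is unavailable here.

## A Proofs

*Proof of Lemma 2.1.* Replace $\beta_n$ by
$$\beta_n:=\frac{(\mathbb E_nU_{n+1}-U_n+Z_n)_+}{1+U_n}.$$
This sequence is adapted and almost surely summable, and the assumed inequality now holds for every $n$. With $P_n:=\prod_{k<n}(1+\beta_k)$, the process
$$\frac{1+U_n}{P_n}+\sum_{k<n}\frac{Z_k}{P_{k+1}}$$
is a nonnegative supermartingale, so it converges almost surely. The sum is nondecreasing and bounded, so both terms converge. Since $P_n$ increases to a finite limit, both claims follow. $\square$

*Proof of Lemma 2.2.* Let $\psi(x):=(\|x\|-r)_+^2$ be the squared distance to the ball of radius $r$ about the origin. Put $s_n:=(1-r/\|x_n\|)_+$, with $s_n:=0$ if $x_n=0$. The point $(1-s_n)x_n$ lies in the ball, so
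$$\psi(y_{n+1})\le\|s_nx_n-\gamma_ng_n\|^2=\psi(x_n)-2\gamma_ns_n\langle x_n,g_n\rangle+\gamma_n^2\|g_n\|^2.\tag{A.1}$$
By (a)–(c), for large $n$,
$$\mathbb E_n\psi(y_{n+1})\le\psi(y_n)-\big(|\psi(y_n)-\psi(x_n)|+2c\gamma_ns_n\big)+O(\gamma_n^2)(1+\psi(y_n)).$$
Lemma 2.1 shows that $\psi(y_n)$ and $\psi(x_n)$ have a common finite limit, and that $\sum\gamma_ns_n<\infty$. A positive limit would keep $s_n$ bounded away from zero for large $n$, contradicting $\sum\gamma_n=\infty$. Hence the limit is zero. $\square$

*Proof of Lemma 3.1.* Jensen's inequality under the Esscher measure with parameter $\lambda$ gives $\varphi(\mu)-\varphi(\lambda)\ge\langle\mu-\lambda,\nabla\varphi(\lambda)\rangle$. Thus $\varphi$ is Lipschitz, hence bounded, on $H$, and (3.1) follows from (A1). Using also $e^t\ge1+t$, we get
$$W_\mu\ge W_\lambda\big(1+\langle\mu-\lambda,\nabla\varphi(\lambda)-X_T\rangle\big).\tag{A.2}$$
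This inequality and the one with $\lambda$ and $\mu$ exchanged give
$$|W_\lambda-W_\mu|\le\text{const}\cdot\|\lambda-\mu\|(W_\lambda+W_\mu)(1+\|X_T\|).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\big[W_\lambda(1+\|X_T\|)(F^2+\|\xi\|^2)\big]\le\text{const}\cdot m(\lambda)^{1/2}.$$
Therefore $A(\lambda)$, $\mathbb E[W_\lambda F\xi]$ and $\mathbb E[W_\lambda F^2]$ are Lipschitz on $H$. By compactness, the eigenvalues of $A$ lie in some interval $[a,K]$ with $a>0$. It follows that $A^{-1}$, $h$ and $V_4$ are Lipschitz.

Write $\|v\|_A^2:=\langle v,A(\lambda)v\rangle$. Completing the square gives $V_3(\theta,\lambda)=V_4(\lambda)+\|\theta-h(\lambda)\|_A^2$, which proves (3.2). Next multiply (A.2) by $(F-\langle\theta,\xi\rangle)^2$ and take expectations:
$$V_3(\theta,\mu)\ge V_3(\theta,\lambda)+\langle\mu-\lambda,\mathbb EG_1\rangle.$$
This proves convexity and, together with (3.2) at $\mu$, it proves (3.3). Finally $\mathbb EG_2=2A(\lambda)(\theta-h(\lambda))$, so
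$$\langle\theta-z,\mathbb EG_2\rangle=\|\theta-z\|_A^2+\|\theta-h(\lambda)\|_A^2-\|z-h(\lambda)\|_A^2,$$
which proves (3.4). $\square$

*Proof of Proposition 3.3 (i).* Fix $z\in H_0$ and apply Lemma 2.2 with
$$x_n=\theta_n-z,\qquad y_n=\tilde\theta_n-z,\qquad\gamma_n=\delta_n,\qquad g_n=G_{2,n}.$$
Condition (a) holds because $z$ lies in every $H_k$, and (b) follows from (3.1). Since $h$ is bounded on $H$, (3.4) gives (c) with $c=1$ and $r$ large enough. Hence $(\tilde\theta_n)$ and $(\theta_n)$ are almost surely bounded. By (A2), the whole sequence $(\tilde\theta_n)$ lies in some $H_k$, with $k$ depending on the path. The counter then cannot exceed $k$. $\square$

From now on we use two consequences of (i) and (3.1): almost surely,
$$\theta_n=\tilde\theta_n\ \text{ for large }n,\qquad\mathbb E_n\|G_{1,n}\|^2+\mathbb E_n\|G_{2,n}\|^2=O(1).\tag{A.3}$$

*Proof of Proposition 3.3 (ii).* Apply Lemma 2.2 with
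$$x_n=e_n,\qquad y_n=\tilde\theta_n-h(\lambda_n),\qquad\gamma_n=\delta_n,\qquad g_n=G_{2,n}+\frac{h(\lambda_{n+1})-h(\lambda_n)}{\delta_n}.$$
The fraction has norm at most $L(\varepsilon_n/\delta_n)\|G_{1,n}\|$, so its conditional second moment tends to zero. Thus (A.3) gives (a) and (b). Since $(e_n)$ is bounded, (3.4) with $z=h(\lambda_n)$ gives
$$\langle e_n,\mathbb E_ng_n\rangle\ge a\|e_n\|^2-o(1).$$
So (c) holds for every $r>0$, with $c=ar^2/2$. Letting $r\downarrow0$ along a sequence gives $e_n\to0$. $\square$

*Proof of Theorem 3.2.* Apply Lemma 2.2 with
$$x_n=\lambda_n-\lambda^\dagger,\qquad\gamma_n=\varepsilon_n,\qquad g_n=G_{1,n},\qquad y_{n+1}=x_n-\varepsilon_ng_n.$$
Condition (a) holds because $\lambda^\dagger\in H$, and (b) follows from (A.3).

For (c), put $t_n:=\|e_n\|+1/n$, which tends to zero. For large $n$ the point $\mu:=\lambda_n-t_nx_n$ lies between $\lambda_n$ and $\lambda^\dagger$. Convexity of $V_4$ and the Lipschitz property of $h$ give
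$$V_4(\lambda_n)-V_4(\mu)\ge t_n\big(V_4(\lambda_n)-V_4(\lambda^\dagger)\big),\qquad\|\theta_n-h(\mu)\|\le\|e_n\|+Lt_n\|x_n\|=O(t_n).$$
Insert these in (3.3), use $V_3(\theta_n,\lambda_n)\ge V_4(\lambda_n)$, and divide by $t_n$:
$$\langle x_n,\mathbb E_ng_n\rangle\ge V_4(\lambda_n)-V_4(\lambda^\dagger)-O(t_n).$$
Fix $r>0$. By compactness and uniqueness of the minimizer, there is a constant $c>0$ such that $V_4(\lambda)-V_4(\lambda^\dagger)\ge2c$ for all $\lambda\in H$ with $\|\lambda-\lambda^\dagger\|\ge r$. So (c) holds for every $r>0$, and $\lambda_n\to\lambda^\dagger$ almost surely. Proposition 3.3 and the continuity of $h$ give the rest of (3.7). $\square$

This completes the proof of the corrected theorem. The two remaining proofs concern the nonconvex case.

*Proof of Theorem 4.1.* Put $\kappa:=2KL^2/a\ge2L^2$ and $\rho:=2K\kappa$. On $H$ define the Moreau envelope and its gap,
$$M(\lambda):=\min_{\mu\in H}\{V_4(\mu)+\rho\|\lambda-\mu\|^2\},\qquad D:=V_4-M\ge0.$$
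Both functions are Lipschitz on $H$.

*Step 1: a Lyapunov function.* For $n$ so large that $2a\delta_j\le1$ for all $j\ge n$, set
$$w_n:=2K\rho\sum_{k\ge n}\varepsilon_k\prod_{j=n}^{k-1}(1-2a\delta_j),\qquad\rho_n:=\rho-\kappa w_n.$$
The sum $\sum_{k\ge n}2a\delta_k\prod_{j=n}^{k-1}(1-2a\delta_j)$ telescopes and is at most one. Hence $0\le w_n\le(K\rho/a)\sup_{k\ge n}\varepsilon_k/\delta_k\to0$. By definition,
$$(1-2a\delta_n)w_{n+1}=w_n-2K\rho\varepsilon_n.\tag{A.4}$$
Start from a deterministic index after which $2w_n\le a$ and $\rho_n\ge3\rho/4$, and define
$$U_n:=\min_{\mu\in H}\big\{V_4(\mu)+\rho_n\|\lambda_n-\mu\|^2+w_n\|\tilde\theta_n-h(\mu)\|^2\big\}\ge0.$$
Since $w_n\to0$ and $(\tilde\theta_n)$ is bounded, $U_n-M(\lambda_n)\to0$ almost surely.

*Step 2: descent.* Fix the past up to a large time $n$, so that $\tilde\theta_n=\theta_n$. For $\mu\in H$ write $p:=\|\lambda_n-\mu\|^2$ and $q:=\|\theta_n-h(\mu)\|^2$. The expression minimized in $U_n$ equals $V_4(\mu)+\rho p+w_n(q-\kappa p)$. Moreover $q\le2\|e_n\|^2+2L^2p$, so $q-\kappa p\le2\|e_n\|^2$. With (3.2), this gives
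$$U_n\le M(\lambda_n)+a\|e_n\|^2\le V_3(\theta_n,\lambda_n)-D(\lambda_n).$$
Now let $\mu$ attain the minimum in $U_n$. The last display yields $V_3(\theta_n,\lambda_n)-V_4(\mu)\ge D(\lambda_n)+\rho_np$. Expanding squares and using (3.3), (3.4) and (A.3), we obtain
$$\mathbb E_n\|\lambda_{n+1}-\mu\|^2\le p-2\varepsilon_n\big(D(\lambda_n)+\rho_np-Kq\big)+O(\delta_n^2),$$
$$\mathbb E_n\|\tilde\theta_{n+1}-h(\mu)\|^2\le q-2a\delta_n(q-\kappa p)+O(\delta_n^2).$$
Use this same $\mu$ as a candidate in $U_{n+1}$. Multiply the two bounds by $\rho_{n+1}$ and $w_{n+1}$ respectively, add them, and apply (A.4):
$$\mathbb E_nU_{n+1}\le U_n-2\varepsilon_n\Big[\rho_{n+1}D(\lambda_n)+(\rho_n\rho_{n+1}-K\kappa\rho)\,p+K(\rho-\rho_{n+1})\,q\Big]+O(\delta_n^2).$$
The coefficients of $p$ and $q$ in the bracket are nonnegative, because $K\kappa\rho=\rho^2/2$ and $3\rho/4\le\rho_n\le\rho$. Therefore
$$\mathbb E_nU_{n+1}\le U_n-\rho\varepsilon_nD(\lambda_n)+O(\delta_n^2).$$
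By Lemma 2.1, $U_n$ converges and $\sum\varepsilon_nD(\lambda_n)<\infty$, almost surely. In particular $M(\lambda_n)$ converges.

*Step 3: limit points.* We apply the supermartingale lemma a second time, as is done for gradient norms in [2]. Since $D$ is Lipschitz, (A.3) gives
$$\mathbb E_nD(\lambda_{n+1})^2\le D(\lambda_n)^2+O\big(\varepsilon_nD(\lambda_n)+\varepsilon_n^2\big).$$
The error is summable, so $D(\lambda_n)$ converges by Lemma 2.1. Its limit is zero, since $\sum\varepsilon_nD(\lambda_n)<\infty=\sum\varepsilon_n$. Thus $V_4(\lambda_n)=M(\lambda_n)+D(\lambda_n)$ converges. By (3.2) and Proposition 3.3, $V_3(\theta_n,\lambda_n)$ has the same limit, and each limit point of the iterates is $(h(\lambda),\lambda)$ for some $\lambda$ with $D(\lambda)=0$.

For such a $\lambda$, the convex function $f:=V_3(h(\lambda),\cdot)$ satisfies
$$f(\mu)\ge V_4(\mu)\ge f(\lambda)-\rho\|\mu-\lambda\|^2,\qquad\mu\in H.$$
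Apply this at $\lambda+t(\mu-\lambda)$ with $0<t\le1$. Convexity gives $f(\mu)-f(\lambda)\ge-\rho t\|\mu-\lambda\|^2$. Letting $t\downarrow0$ shows that $\lambda\in S$. $\square$

*Proof of Proposition 5.1.* Conditions (A2) and (A3) are clear, and (A1) holds because $H$ is interior to $\Lambda_4$. By (5.1), the unique minimizer is $-1/3$. Put $\lambda_*:=1/4$ and $\theta_*:=h(\lambda_*)=27/152$. We show that the iterates can be trapped near $(\theta_*,\lambda_*)$, and that they reach the trap with positive probability.

*The trap.* We have $\partial_\lambda V_3(\theta_*,\lambda_*)=V_4'(1/4)<0$. Choose $r\in(0,1/8)$ such that $\mathbb EG_1=\partial_\lambda V_3<0$ whenever $|\theta-\theta_*|\le2r$ and $|\lambda-\lambda_*|\le r$. Choose $\eta\in(0,r]$ with $L\eta\le r$, and set
$$\Psi_n:=(\lambda_n-\lambda_*)^2+(|\theta_n-\theta_*|-r)_+^2.$$
Suppose that $\Psi_n<\eta^2$. Then $(\lambda_n-\lambda_*)\,\mathbb E_nG_{1,n}\ge0$, because $\lambda_n\le\lambda_*$. Also $|h(\lambda_n)-\theta_*|\le r$, so if $|\theta_n-\theta_*|>r$ then
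$$(\theta_n-\theta_*)\,\mathbb E_nG_{2,n}=2A(\lambda_n)(\theta_n-\theta_*)(\theta_n-h(\lambda_n))\ge0.$$
The projections do not increase the distances to $\lambda_*\in H$ and $\theta_*\in H_0$. Expand the first square in $\Psi_{n+1}$, use the inequality (A.1) for the second, and apply (3.1). For a deterministic constant $B$ we get
$$\mathbb E_n\Psi_{n+1}\le\Psi_n+B\delta_n^2\quad\text{on }\{\Psi_n<\eta^2\}.$$
Take any $N$ with $B\sum_{n>N}\delta_n^2\le\eta^2/4$, and let $\tau$ be the first $n>N$ with $\Psi_n\ge\eta^2$. On the event $E:=\{\Psi_{N+1}<\eta^2/4\}$ we have, for all $n>N$,
$$\eta^2\,\mathbb P(\tau\le n\mid\mathcal G_{N+1})\le\mathbb E_{N+1}\Psi_{n\wedge\tau}\le\eta^2/2.$$
Hence $\mathbb P(\tau=\infty)\ge\mathbb P(E)/2$. On $\{\tau=\infty\}$ we have $\lambda_n>1/8$ for all $n>N$.

*Reaching the trap.* At the state $(0,0)$, a sample with terminal value $x\ge0$ gives $G_1=-x^3$ and $G_2=-2x^2$. Consider the input in which the first $N$ terminal values are $0$ and the next is $x=(\theta_*/(2\delta_N))^{1/2}$. The state stays at $(0,0)$ up to time $N$, and then
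$$\theta_{N+1}=\theta_*,\qquad\lambda_{N+1}=\Pi_H[\varepsilon_Nx^3].$$
Here $\varepsilon_Nx^3$ is a positive constant times $(N+1)^{1/22}$. Choosing $N$ large enough therefore gives $\lambda_{N+1}=\lambda_*$ and $\Psi_{N+1}=0$.

Near this input no truncation of $\theta$ occurs, so $\Psi_{N+1}$ is a continuous function of the $N+1$ terminal values there. Their joint density is everywhere positive. Thus $\mathbb P(E)>0$. $\square$
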